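# State Machine Replication without Honest Players or Fairness: An Exact Threshold for Equal Stakes

Claude

*Autonomous unpublished manuscript*

## Abstract

McMenamin, Daza and Pontecorvi characterised state machine replication (SMR) among Byzantine and rational players, the ByRa model, by two properties. One is strong incentive compatibility in expectation. The other is fairness: the adversary's share of stake never exceeds its initial value. Their players have no costs and ignore the adversary.

We study a partially synchronous setting in which participation costs $c\ge0$ per round and unit of initial share, at most $\rho$ stake is minted per round, and following the protocol must maximise long-run earnings against every adversary. Here the two properties are incompatible whenever every player is corruptible, even for $c=0$. We determine what replaces fairness. For equal initial stakes and a Byzantine fraction $0<\beta<1/3$, the adversary can be held below a share $\sigma\le1/3$ if and only if $\rho>c$ and $\sigma>\beta\rho/(\rho-\beta c)$. In this setting, ByRa SMR is therefore achievable if and only if $\rho>c$ and $\beta<\rho/(3\rho+c)$.

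Our protocol, Backpay, also handles unequal stakes, adaptive corruption and rational coalitions of initial share below $1-2\beta$. The impossibility extends to unequal stakes, up to an error that vanishes with the largest share. We assume ideal signatures, a common clock and no off-chain gains.

## 1 Introduction

A tokenised SMR protocol pays its players in the same resource that gives them control. It must pay participants more than absentees, or rational players will stop working. It must also keep the adversary below one third of the stake. Under partial synchrony these demands conflict, because the adversary can make a participant look absent for any finite time.

McMenamin, Daza and Pontecorvi [1] formalised both demands in the ByRa model, which has no honest players. Their main result, Theorem 5.8 of [1], states that a protocol achieves ByRa SMR exactly when it is *strong incentive compatible in expectation* (SINCE) and *fair*. They give the Tenderstake protocol as an instance.

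Three assumptions underlie that result. Participation is free. Rational players are *oblivious*, meaning that they believe nobody is Byzantine. Finally, the proof that fairness is necessary takes the adversary's initial share to be maximal, so that any gain crosses the threshold.

We remove these assumptions. Once players take the adversary into account, SINCE and fairness exclude each other. This does not rule out SMR: with finitely many players, the heaviest corruptible set leaves a gap below $1/3$, and a protocol can spend that gap on incentives. We determine how large the gap must be.

### 1.1 Our Contribution

We call a protocol *robustly SINCE* if, against every adversary, each deviation by a coalition of initial share below $1-2\beta$ either lowers its long-run earnings per round or amounts to delaying messages. A protocol is *$\sigma$-bounded* if the adversary's share stays below $\sigma$ at all times, including before the network stabilises. *Robust ByRa SMR* means safety, liveness, robust SINCE and $\frac13$-boundedness. In our cost model every participant signs in each round, at cost $c$ times its initial share.

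**Theorem 5.5.** *Consider $n$ players with equal initial stakes under partial synchrony, of whom at most $f$ are Byzantine, where $1\le f<n/3$. Let $\beta=f/n$ and $\sigma\le1/3$. A robustly SINCE, $\sigma$-bounded SMR protocol with budget $\rho$ per round exists if and only if*
$$\rho>c\qquad\text{and}\qquad \sigma>\frac{\beta\rho}{\rho-\beta c}.$$
*In particular, robust ByRa SMR is achievable if and only if $\rho>c$ and $\beta<\rho/(3\rho+c)$.*

The threshold approaches $1/4$ when rewards barely cover costs, equals $2/7$ when $\rho=2c$, and equals $1/3$ only when $c=0$. The impossibility covers randomised protocols and rewards that depend on the whole history. We add three results.

- If every player is corruptible, no protocol is both robustly SINCE and fair, even for $c=0$ (Theorem 5.3).
- The same threshold bounds the resilience for unequal stakes, up to an error that vanishes with the largest share. If each player's reward is capped in proportion to its initial share, this holds even when players anticipate only crash faults (Theorem 5.7).
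- Backpay achieves the "if" direction for unequal stakes and adaptive, permanent corruption (Theorem 7.7). For $c=0$ it tolerates every set holding less than a third of the initial stake. This is the resilience of Tenderstake, now with coalitions and without oblivious players or static corruption.

### 1.2 Organisation of the paper

Section 2 discusses earlier work. Sections 3 and 4 set up the system and the game. Section 5 proves the impossibility results and the main theorem, whose positive half rests on the protocol described in Section 6 and analysed in Section 7. Section 8 lists open questions.

## 2 Related Work

The ByRa model [1] removes the altruistic players from the BAR model [2]. The closest later work is IC-BFT, by Wang, Yu and Fang [3]. It accounts for sending and verification costs and for committee changes. It resists unilateral deviations by players who expect the worst Byzantine behaviour and believe the network has stabilised. Its bound on Byzantine rewards applies only after stabilisation, and the authors note that during asynchrony such a bound is hard to reconcile with paying absentees nothing. Theorem 5.5 and Corollary 5.6 resolve this conflict exactly in our model, which has a fixed player set and simpler costs.

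| Protocol | Costs | Players assume | Deviators | Adversary's gain is bounded |
|---|---|---|---|---|
| Tenderstake [1] | no | no adversary | individuals | always |
| IC-BFT [3] | yes | worst adversary, stable network | individuals | after stabilisation |
| **Backpay** | yes | any adversary | coalitions below $1-2\beta$ | always |

*Table 1: Incentive guarantees for partially synchronous SMR without honest players.*

The difficulty of separating absent players from excluded ones is well known. Buterin [4] compares payouts to included and excluded validators in order to limit griefing. Amoussou-Guenou et al. [5] relate fair rewards to synchrony. Pavloff, Amoussou-Guenou and Tucci-Piergiovanni [6] show that Ethereum's inactivity penalties can lift an adversary above one third. Lemma 5.1 uses the same indistinguishability, and our contribution is the resulting tight bound over all protocols in the model. Sarenche et al. [7] study Byzantine threats made through a reward rule, an idea that also appears in Lemma 5.2.

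CoBRA [8] and Avarikioti, Sofikitis and Stefo [9] let rational validators profit from bribes and double spending. With those utilities, security without honest validators is impossible under partial synchrony [8]. Like [1], we exclude such gains.

Our solution concept is related to the robust equilibria of Abraham et al. [10] and to compliance [11]. Backpay combines several known techniques:

- Tendermint's locking rule [12], with the growing timeouts of [13];
- votes inferred from a graph of messages [14, 15], which serve the purpose of Tenderstake's proofs-of-transition;
- rewards for work that is recorded late, as in FruitChains [16].

What we add is a settlement rule that meets the lower bound, together with its analysis.

## 3 Preliminaries

The players are $P_i$ for $i\in N=\{1,\dots,n\}$. The initial stake is $S>0$, and $P_i$ holds a share $w_i\in(0,\frac12)$ of it, called its *weight*. For a vector $x$ and a set $T\subseteq N$ we write $x_T=\sum_{i\in T}x_i$. Throughout, $0<\beta<1/3$.

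Time proceeds in rounds $1,2,\dots$ on a common clock. In each round a player receives messages and an input, and then signs and sends finitely many messages. Signatures cannot be forged. The network is partially synchronous [13]: there are integers $\mathit{GSR},\Delta\ge1$, unknown to the players, such that a message sent in round $r$ arrives in one of the rounds $r+1,\dots,\max(r,\mathit{GSR})+\Delta$.

**Definition 3.1.** An *adversary* fixes $\mathit{GSR}$ and $\Delta$, and then chooses inputs and delivery times. It sees each message when it is sent and acts last in each round. It may permanently corrupt players at any time, provided the set $B$ of players ever corrupted has $w_B\le\beta$. Players in $B$ are *Byzantine*, and the others are *rational*.

**Definition 3.2.** A *protocol* consists of a recommended strategy, possibly randomised, and a stake function. Under the strategy a player outputs an append-only chain of blocks, and it *decides* every prefix of that chain. The stake function assigns each player a non-negative stake in each chain, with $P_i$ holding $w_iS$ in the empty chain.

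A player is *correct* if it runs the recommended strategy throughout and nothing else is signed or sent in its name. In particular, a corrupted player whom the adversary leaves alone is correct. A player is *silent* if it never signs or sends anything.

**Definition 3.3.** A protocol is an *SMR protocol* if two properties hold whenever all rational players follow it. *Safety:* of any two chains decided by correct players, one is a prefix of the other. *Liveness:* every correct player's chain grows without bound.

**Definition 3.4 (costs and budget).** Every message signed in the name of $P_i$ costs it $cw_i$, where $c\ge0$. We consider protocols whose recommended strategy signs and sends at least one message in each round. A protocol has *budget* $\rho>0$ if, in every run, each chain decided by a correct player by round $r$ has total stake at most $S+\rho r$.

Costs proportional to weight model a stakeholder who operates one validator per unit of initial stake. The impossibility proofs use only three facts about participation: silence is free, a player who follows the protocol sends in round 1, and that player has paid at least $cw_ir$ by round $r$.

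## 4 A Game-Theoretic Framework for Non-Oblivious Players

The *reference chain* at round $r$ is the longest common prefix of the correct players' chains. The *utility* $u_i^r$ is the stake of $P_i$ in this chain, minus its costs up to round $r$.

No protocol can punish every deviation against every adversary. Suppose a player holds each outgoing message for one round. The adversary may deliver its messages after two rounds if it is punctual, and after one round if it is not. Its utility is then the same either way. We must therefore exempt deviations that merely act as delays.

**Definition 4.1.** A run is *benign* for a coalition $K$ of rational players if both of the following hold.

1. Every member of $K$ signs infinitely many messages.
2. There is a second run, with the same Byzantine set and with finite but possibly unbounded message delays, in which all rational players follow the protocol and those outside $K$ send and decide exactly what they do in the first run.

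Let $K$ be a non-empty coalition, let the adversary be one that never corrupts $K$, and let all uncorrupted players outside $K$ follow the protocol. The *loss* of a joint strategy $\mathit{str}$ of $K$ is
$$\liminf_{r\to\infty}\frac1r\Big(E[u_K^r\mid K\text{ follows the protocol}]-E[u_K^r\mid K\text{ plays }\mathit{str}]\Big).$$
The adversary's strategy is the same in both terms, but it may react to what $K$ does.

**Definition 4.2.** A protocol is *robustly SINCE* if the following hold for every such coalition, adversary and strategy.

1. If $w_K<1-\beta$, the loss is non-negative.
2. If $w_K<1-2\beta$, the loss is positive unless the run is almost surely benign for $K$.

**Remark 4.3.** Unlike SINCE in [1], this definition covers coalitions and all adversaries. It also compares earnings per round, so differences of order $o(r)$ are ignored, and it exempts delays. It is an equilibrium notion, and we do not claim that the equilibrium is unique.

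**Definition 4.4.** Consider the runs in which all rational players follow the protocol. The protocol is *$\sigma$-bounded* if, in every chain decided by a rational player, the Byzantine set $B$ holds less than a fraction $\sigma$ of the stake. It is *fair* if $B$ always holds at most a fraction $w_B$.

**Definition 4.5.** A protocol *achieves robust ByRa SMR* if it is a robustly SINCE, $\frac13$-bounded SMR protocol.

The last condition reflects the requirement in [1] that holders of more than two thirds of the stake follow the protocol at all times, since Byzantine players may stop doing so whenever they choose.

## 5 The Threshold for SMR in the ByRa Model

We compare runs that differ in who is silent. Fix the inputs arbitrarily. Let $R(T)$ be the run in which the players in $T$ are silent, all others follow the protocol, and every message arrives in the next round. Let $x_i^r(T)$ be the expected stake of $P_i$ in the reference chain of $R(T)$ at round $r$. A *crash adversary* silences a fixed set from round 1 and uses this schedule.

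The first lemma says that a limit on the adversary's share also protects silent players.

**Lemma 5.1.** *Let $w_T\le\beta$ and $w_B\le\beta$. In a $\sigma$-bounded protocol, $x_B^r(T)\le\sigma x_N^r(T)$ for all $r$. In a fair protocol, $x_B^r(T)\le w_Bx_N^r(T)$.*

*Proof.* Fix $r$. Let the adversary corrupt $B$ but leave its members alone. It sets $\mathit{GSR}=r+1$, withholds the messages of $T$ until round $r+1$, and delivers all other messages in the next round. Every player follows the protocol.

Up to round $r$, the players outside $T$ have the same joint distribution of views as in $R(T)$. The common prefix of their chains is therefore distributed as the reference chain of $R(T)$. Since $w_{T\cup B}<1$, this prefix is decided by a rational player. Apply Definition 4.4 and take expectations. ∎

The second lemma says that silent players must nevertheless fall behind.

**Lemma 5.2.** *Let the protocol be robustly SINCE and let $w_i\le\beta$. Let $T,T'\subseteq N\setminus\{i\}$ satisfy $w_{T\cup T'}\le\beta$. There is $\gamma>0$ such that for all large $r$,*
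$$x_i^r(T)\ \ge\ x_i^r(T'\cup\{i\})+(c+\gamma)w_ir .$$
*When $T=T'$, Definition 4.2 is needed only against crash adversaries.*

*Proof.* The adversary corrupts $T\cup T'$ at the start and delivers every message in the next round. In round 1 it observes whether $P_i$ sends. If so, it silences $T$, and otherwise it silences $T'$. It leaves the remaining corrupted players alone. For $T=T'$ this is a crash adversary.

If $P_i$ follows the protocol, the run is $R(T)$ and its expected utility is at most $x_i^r(T)-cw_ir$. If $P_i$ is silent, the run is $R(T'\cup\{i\})$ and its expected utility is $x_i^r(T'\cup\{i\})$. Silence is not benign and $w_i\le\beta<1-2\beta$, so the loss is positive. ∎

Together, these lemmas rule out fairness.

**Theorem 5.3.** *If $w_i\le\beta$ for all $i$, then for every cost $c\ge0$ and budget $\rho$, no protocol is both robustly SINCE and fair.*

*Proof.* Suppose one is. By Lemma 5.1, $x_i^r(\{j\})\le w_ix_N^r(\{j\})$ for all $i$ and $j$, including $i=j$. Summing over $i$ shows that all of these are equalities.

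Take $i\ne j$. Lemma 5.2 with $T=\{j\}$ and $T'=\emptyset$ gives $x_i^r(\{j\})>x_i^r(\{i\})$ for all large $r$. Hence $x_N^r(\{j\})>x_N^r(\{i\})$ for all large $r$. Exchanging $i$ and $j$ gives the opposite inequality. ∎

We now measure how unfair a protocol has to be.

**Lemma 5.4.** *Let all weights equal $1/n$ and let $\beta=f/n$ for an integer $f\ge1$. If a protocol with budget $\rho$ is robustly SINCE and $\sigma$-bounded, then $\rho>c$ and $\sigma>\beta\rho/(\rho-\beta c)$.*

*Proof.* For a uniformly random set $T$ of size $f$, put
$$a_r=\frac{E[x^r_{N\setminus T}(T)]}{1-\beta},\qquad b_r=\frac{E[x^r_T(T)]}{\beta}.$$
Thus $a_r/n$ is the average stake of a participant, and $b_r/n$ is that of a silent player. Let $d=c+\gamma$, where $\gamma>0$ is the least of the finitely many constants from Lemma 5.2, and let $r$ be large.

Choose $i\notin T$ and $j\in T$ uniformly, and set $T'=T\setminus\{j\}$. Then $T'\cup\{i\}$ is a uniform set of size $f$, and $i$ is a uniform member of it. Averaging Lemma 5.2 over the pairs $(T,T')$, and then over the pairs $(\emptyset,T')$, gives
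$$a_r\ge b_r+dr,\qquad S+\rho r\ \ge\ x_N^r(\emptyset)\ \ge\ b_r+dr. \tag{1}$$
As $b_r\ge0$, it follows that $\rho\ge d>c$.

Next average Lemma 5.1 over $T$ and a uniform set $B\subseteq N\setminus T$ of size $f$:
$$\beta a_r\le\sigma\big((1-\beta)a_r+\beta b_r\big). \tag{2}$$
By (1),
$$\frac{b_r}{a_r}\le1-\frac{dr}{b_r+dr}\le1-\frac{dr}{S+\rho r}.$$
Divide (2) by $a_r$ and let $r\to\infty$ to obtain $\beta\le\sigma(1-\beta d/\rho)$. Therefore
$$\sigma\ge\frac{\beta\rho}{\rho-\beta d}>\frac{\beta\rho}{\rho-\beta c}.\qquad∎$$

This proof uses only static corruption and deviations by a single player. Combined with the protocol of Section 6, it gives the main theorem.

**Theorem 5.5.** *Let all weights equal $1/n$, let $\beta=f/n$ for an integer $1\le f<n/3$, and let $\sigma\le1/3$. A robustly SINCE, $\sigma$-bounded SMR protocol with budget $\rho$ exists if and only if $\rho>c$ and $\sigma>\beta\rho/(\rho-\beta c)$. In particular, robust ByRa SMR is achievable with budget $\rho$ if and only if $\rho>c$ and $\beta<\rho/(3\rho+c)$.*

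*Proof.* Necessity is Lemma 5.4. Conversely, by continuity some $d\in(c,\rho]$ satisfies $\beta\rho/(\rho-\beta d)\le\sigma$, and Theorem 7.7 supplies the protocol. For $\sigma=1/3$, the condition rearranges to $\beta(3\rho+c)<\rho$. ∎

IC-BFT [3] requires that crashed players earn nothing. In our model this requirement has an exact price.

**Corollary 5.6.** *In the setting of Theorem 5.5, let $\rho>c$. Robust ByRa SMR is achievable by a protocol in which silent players never gain stake if and only if $\beta\le1/4$.*

*Proof.* In such a protocol $b_r\le S$, while $a_r\to\infty$ by (1). Then (2) gives $\beta\le(1-\beta)/3$. Conversely, apply Theorem 7.7 with $d=\rho$, for which the reward rule (3) below pays silent players nothing. ∎

The threshold does not depend on stakes being equal, nor on the adversary reacting to deviations.

**Theorem 5.7.** *Let $w_i\le\beta$ for all $i$, and put $H=\sum_iw_i^2\le\max_iw_i$. Consider a $\frac13$-bounded protocol with budget $\rho$ that satisfies one of the following.*

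*(a) It is robustly SINCE.*

*(b) It satisfies Definition 4.2 for single players against crash adversaries, and each $P_i$ has stake at most $w_i(S+\rho r)$ in every chain decided by a correct player by round $r$.*

*Then*
$$\beta\le\frac{\rho}{3\rho+c}+\sqrt{\tfrac12H\ln\tfrac1H}+H.$$

*Proof.* Choose a sequence of rounds along which $x_i^r(T)/r$ converges for every $i$ and every $T$ with $w_T\le\beta$. Call the limit $y_i(T)$, and set $y_i(T)=0$ when $w_T>\beta$. Then $y_N(T)\le\rho$. Lemma 5.2 with $T'=T$, together with non-negativity of stake, gives
$$y_i(T)\ge y_i(T\cup\{i\})+cw_i\,\mathbf 1[w_T\le\beta]\qquad\text{for } i\notin T. \tag{$*$}$$
Summing over $i$ with $T=\emptyset$ shows $\rho\ge c$, so $\rho/(3\rho+c)\ge1/4$.

Put $\theta=\sqrt{\frac12H\ln\frac1H}$ and $p=\beta-\theta$. If $p\le1/4$ we are done, so assume $1/4<p<1/3$. Independently place each player in $T$ with probability $p$, in $B$ with probability $p$, and in neither otherwise.

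Hoeffding's inequality [17] states that a sum of independent variables with ranges $[0,w_i]$ exceeds its mean by $\theta$ with probability at most $\exp(-2\theta^2/H)$. Here this bound equals $H$. So each of the events $w_T>\beta$ and $w_B>\beta$ has probability at most $H$. Conditioning on $i\notin T$ cannot increase the probability of the first.

Define
$$a=\sum_iE[y_i(T)\mid i\notin T],\qquad b=\sum_iE[y_i(T)\mid i\in T],\qquad c'=c(1-H).$$
By independence and $(*)$, we have $a\ge b+c'$.

We also have $b\le\rho-c'$. In case (b) this follows from $a\le\rho$. In case (a), Lemma 5.2 for the pair $(\emptyset,T\setminus\{i\})$ gives $y_i(T)\le y_i(\emptyset)-cw_i$ whenever $i\in T$ and $w_T\le\beta$. The right side is non-negative by $(*)$, so the inequality also holds when $w_T>\beta$. Summing gives $b\le\rho-c$.

By Lemma 5.1, $y_B(T)\le\frac13y_N(T)+\rho\,\mathbf 1[w_B>\beta]$. Taking expectations gives $pa\le\frac13((1-p)a+pb)+\rho H$, that is,
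$$(4p-1)a\le pb+3\rho H.$$
Using $a\ge b+c'$ and then $b\le\rho-c'$, we get
$$(4p-1)c'\le(1-3p)b+3\rho H\le(1-3p)(\rho-c')+3\rho H.$$
Hence $p(3\rho+c')\le\rho+3\rho H$, and so $p(3\rho+c)\le\rho+(3\rho+c)H$. ∎

## 6 Backpay

### 6.1 Threat Model

We allow every adversary of Definition 3.1, and weights may be unequal. The protocol knows $\beta$ and $\rho$ but not $\mathit{GSR}$ or $\Delta$. It has one further parameter $d$, which satisfies
$$c<d\le\rho,\qquad \sigma_d:=\frac{\beta\rho}{\rho-\beta d}\le\frac13 .$$

### 6.2 Protocol Outline

Each round carries a dividend of $\rho-d$ per unit of weight, paid regardless of participation, and a wage of $d$ per unit of weight, paid for participation. A round is settled only once weight $1-\beta$ has earned its wage, which limits the adversary's share. Wages never expire, so the adversary cannot reduce a correct player's long-run income.

#### 6.2.1 Messages

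A message $m=(i,r,X,z)$ is signed by its author $P_i$. It contains a round $r$, a finite set of messages $\mathrm{past}(m)=X$ and an input $z$. A set of messages is *closed* if it contains the past of each of its members.

The message $m$ is *well-formed* if $X$ is a closed set of well-formed messages of rounds below $r$, containing exactly one message by $P_i$ for each round $1,\dots,r-1$. All other messages are ignored, and from now on "message" means a well-formed message.

A block is a message. The *ledger* $L(C)$ of a chain $C$ is the union of the pasts of its blocks, and is closed. The state machine executes the inputs newly added by each block in a fixed order.

#### 6.2.2 Rewards and Slashing

For a finite closed set $D$ we define three numbers, taking an empty maximum to be $0$.

- $\mathrm{clock}(D)$ is the largest $t$ for which the authors of the round-$t$ messages in $D$ have weight at least $1-\beta$. By closure, every earlier round has the same property.
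- The *credit* $k_i(D)$ is the largest value of $\mathrm{clock}(\mathrm{past}(m))$ over the messages $m\in D$ by $P_i$.
- The number of *settled rounds* $\tau(D)$ is the largest $t$ for which $\{i:k_i(D)\ge t\}$ has weight at least $1-\beta$.

A player *equivocates* in $D$ if $D$ contains two of its messages with the same round. Its stake is then $0$. Every other player has stake
$$w_i\Big(S+(\rho-d)\,\tau(D)+d\min\{k_i(D),\tau(D)\}\Big). \tag{3}$$
Stakes in a chain $C$ are computed from $D=L(C)$. A *$C$-quorum* is a set of players holding more than two thirds of the stake in $C$. Voting power thus follows current stake.

#### 6.2.3 Epochs

Put $t_0=0$, $t_1=1$ and $t_{e+1}=t_e+3e$ for $e\ge1$. Epoch $e\ge1$ consists of rounds $t_e,\dots,t_{e+1}-1$, and its leader is the $P_i$ with $i\equiv e\pmod n$.

A message may *propose*, *prevote* or *precommit* a triple $(C,e,v)$, meaning that block $v$ should extend chain $C$ in epoch $e$. These statements are computed from the message by Algorithm 1, so even Byzantine messages obey its rules.

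A *certificate* for $(C,e,v)$ is a set of messages that prevote this triple and whose authors form a $C$-quorum. A *commit* is defined in the same way with precommits. We say that these are *on* $C$, with epoch $e$ and value $v$.

> **Algorithm 1: Backpay**
>
> **Strategy of $P_i$ in round $r$.** Let $X$ consist of all messages of rounds below $r$ that $P_i$ has signed or received, together with their pasts. Sign $m=(i,r,X,z)$, where $z$ is the current input. Send $m$ to every player and output $\mathrm{chain}(m)$.
>
> **Meaning of a message $m=(i,r,X,z)$.**
>
> 1. *Decide.* Let $C$ be the chain of $P_i$'s round-$(r-1)$ message in $X$, or the empty chain if $r=1$. While $X$ contains a commit on $C$, append its value to $C$. Set $\mathrm{chain}(m)=C$.
> 2. *Propose.* Suppose $r=t_e$ and $P_i$ leads epoch $e$. If $X$ contains a certificate on $C$, then $m$ proposes $(C,e,v)$, where $v$ is the value of such a certificate of highest epoch. If it contains none and $\mathrm{clock}(X)\ge t_{e-1}$, then $m$ proposes $(C,e,m)$.
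> 3. *Prevote.* Suppose $r=t_e+e$ and a message in $X$ proposes $(C,e,v)$. Then $m$ prevotes $(C,e,v)$ if either no message by $P_i$ in $X$ precommits on $C$, or $X$ contains a certificate for $(C,e',v)$ with $e'$ at least the epoch of the last such precommit.
> 4. *Precommit.* If $r=t_e+2e$ and $X$ contains a certificate for $(C,e,v)$, then $m$ precommits $(C,e,v)$.
>
> Ties are broken in a fixed order, so each message makes at most one statement.

These rules are a recursion on rounds, and the loop in step 1 ends because $X$ is finite. Every value traces back to a message that proposed itself in step 2. Induction on rounds therefore gives the following.

**Observation 6.1.** *If $m$ makes a statement about $(C,e,v)$, then $v\in\mathrm{past}(m)\cup\{m\}$ and $\mathrm{chain}(v)=C$. Moreover, for some $e'$, the message $v$ has round $t_{e'}$ and $\mathrm{clock}(\mathrm{past}(v))\ge t_{e'-1}$. For every $m$, the set $\mathrm{past}(m)$ contains $L(\mathrm{chain}(m))$ and all commits used to build $\mathrm{chain}(m)$.*

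## 7 Proving Backpay achieves Robust ByRa SMR

The bound on the adversary's share follows from the reward rule alone, so we prove it first.

**Lemma 7.1.** *Let $D$ be finite and closed. If $w_B\le\beta$ and $B$ contains all players who equivocate in $D$, then $B$ holds less than a fraction $\sigma_d$ of the stake.*

*Proof.* Write $\tau=\tau(D)$, and first apply (3) to every player. The set $B$ holds at most $\beta(S+\rho\tau)$. Players of weight at least $1-\beta$ have credit at least $\tau$, so the total stake is at least $S+(\rho-\beta d)\tau$. The share of $B$ is therefore at most
$$\frac{\beta(S+\rho\tau)}{S+(\rho-\beta d)\tau}<\frac{\beta\rho}{\rho-\beta d},$$
where strictness follows from $S\beta d>0$. Slashing removes stake only from $B$, and so cannot raise its share. ∎

In the next two lemmas all rational players follow the protocol. The correct players then have weight at least $1-\beta$, and only Byzantine players equivocate. By Lemma 7.1, for every chain $C$ in the run, the correct players form a $C$-quorum and any two $C$-quorums share a correct player.

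**Lemma 7.2 (safety).** *If all rational players follow Backpay, all chains $\mathrm{chain}(m)$ are prefixes of one sequence. If $m\in\mathrm{past}(m')$, then $\mathrm{chain}(m)$ is a prefix of $\mathrm{chain}(m')$.*

*Proof.* Fix $C$. A correct player prevotes at most once per epoch, so certificates on $C$ with the same epoch have the same value.

Take a commit for $(C,e,v)$ with $e$ least. By step 4 there is a certificate for $(C,e,v)$. Suppose there is a certificate for $(C,e_1,v')$ with $e_1\ge e$ and $v'\ne v$, and choose $e_1$ least. Then $e_1>e$. Some correct player precommitted $(C,e,v)$ and later prevoted $(C,e_1,v')$. By step 3, the past of that prevote contains a certificate for $(C,e',v')$ with $e'\ge e$. This past contains only rounds below $t_{e_1}+e_1$, so $e'<e_1$. This contradicts the choice of $e_1$.

Every commit rests on a certificate for the same triple, so all commits on $C$ have value $v$. The first claim follows by induction on length. For the second, $\mathrm{past}(m')$ contains every commit used for $\mathrm{chain}(m)$, and step 1 continues as long as a commit is available. ∎

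Let $D^r$ denote the ledger of the reference chain at round $r$. For incentives we need this ledger to keep up with time.

**Lemma 7.3 (liveness).** *If all rational players follow Backpay, the reference chain grows without bound and its ledger eventually contains every message of every correct player. For all large $r$, each correct $P_j$ has $k_j(D^r)\ge r-O(n\sqrt r)$.*

*Proof.* We repeatedly use the following fact. If $s\ge\mathit{GSR}$, every correct message of round at most $s$ lies in the past of every correct message of round at least $s+\Delta$.

Let $h(r)$ be the greatest length of a correct player's chain at round $r$. Call an epoch $a$ *late* if $a\ge\Delta$ and $t_a\ge\mathit{GSR}+2\Delta$.

*Progress.* Let epoch $e-1$ be late and let epoch $e$ have a correct leader. We claim that $h(t_{e+1})>h(t_{e-1})$. Otherwise, by Lemma 7.2, all correct players have the same chain $C$ in every round from $t_e$ to $t_{e+1}$.

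Precommits of earlier epochs have round at most $t_e-(e-1)$. The leader's past at round $t_e$ therefore contains all earlier correct precommits and the certificates on which they rest. It also has clock at least $t_{e-1}$. So the leader proposes some $(C,e,v)$, and this is the only proposal of the epoch. If any correct player has precommitted on $C$, the proposal's past contains a certificate on $C$ with value $v$ whose epoch is at least that of the precommit.

All correct players consequently prevote $(C,e,v)$ in round $t_e+e$, precommit it in round $t_e+2e$, and extend $C$ by round $t_{e+1}$. This is a contradiction.

Any $n$ consecutive epochs include one with a correct leader. Hence $h(t_{a+n+1})>h(t_a)$ for every late $a$. Applying this three times, and allowing one more epoch for delivery, shows that the reference chain has length at least $h(t_a)+3$ from round $t_{a+3n+4}$ on.

*Freshness.* Let $v$ be the block in position $h(t_a)+3$. By Observation 6.1, $\mathrm{chain}(v)$ has length $h(t_a)+2$, so $\mathrm{past}(v)$ contains a commit on a chain of length $h(t_a)+1$. This commit includes a correct player's precommit, whose round exceeds $t_a$ by the definition of $h$. Thus $v$ has round $t_{e'}$ with $e'>a$, and $\mathrm{clock}(\mathrm{past}(v))\ge t_a$.

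Since $1-\beta>\beta$, the set $\mathrm{past}(v)$ contains a correct message of round $t_a$. It therefore contains all correct messages of round at most $t_a-\Delta$. Those of round $t_a-\Delta$ have pasts with clock at least $t_a-2\Delta$. Every correct player thus has credit at least $t_a-2\Delta$ in $D^r$ for $r\ge t_{a+3n+4}$.

Finally, if a large round $r$ lies in epoch $e$, take $a=e-3n-4$. Then $r-t_a\le3e(3n+5)$ and $e=O(\sqrt r)$. ∎

We turn to incentives. Following the protocol earns the highest rate that any run can offer, so the adversary has no way to reward a deviation.

**Lemma 7.4.** *(i) If all rational players follow Backpay, then $u_i^r/r\to(\rho-c)w_i$ for every rational $P_i$.*

*(ii) In every run with a correct player, $k_i(D^r)\le r$ and*
$$u_i^r\le w_i\big(S+(\rho-d)r+(d-c)\,k_i(D^r)\big).$$

*Proof.* (ii) By Observation 6.1, $D^r$ lies in the past of a correct round-$r$ message. Hence all credits are at most $r$, and so is $\tau(D^r)$. If $k_i(D^r)=k>0$, then $D^r$ contains a message by $P_i$ of round greater than $k$, together with one for each earlier round. So $P_i$ has paid at least $cw_ik$. Subtract this from (3).

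(i) The correct players have weight at least $1-\beta$, so Lemma 7.3 gives $\tau(D^r)=r-o(r)$ and $k_i(D^r)=r-o(r)$. The player does not equivocate and pays exactly $cw_ir$. Now apply (3). ∎

Part (ii) does not use safety, so it holds even when a coalition and the adversary can fork the chain. It remains to identify the deviations that lose nothing. The sets $D^r$ increase with $r$. For a coalition $K$, let $F$ be the event that some $i\in K$ has $k_i(D^r)$ bounded or equivocates in some $D^r$.

**Lemma 7.5.** *Let $K$ be a non-empty rational coalition with $w_K<1-2\beta$, and let the other rational players follow Backpay. Every run outside $F$ is benign for $K$.*

*Proof.* Let $G$ be the set of rational players outside $K$. Then $w_G>\beta$, so every set of weight at least $1-\beta$ meets $G$. Let $W$ be the union of the pasts of all messages by players in $G$. It is closed and contains every $D^r$.

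Fix $m\in W$. Players in $G$ send their pasts to one another, so there is a round $t$ such that $m$ lies in the past of each of their round-$t$ messages. Consequently, every closed set with clock at least $t$ contains $m$.

Outside $F$, each $i\in K$ has unbounded credit. Some $D^r$ therefore contains a message by $P_i$ with $m$ in its past. It follows that $\bigcup_rD^r=W$.

No member of $K$ equivocates in this union, and each has messages of arbitrarily high round in it. So for every rational $P_j$ and every round $r$, the set $W$ contains exactly one round-$r$ message $m_{j,r}$ by $P_j$. In particular, members of $K$ sign infinitely many messages. By the preceding paragraphs, for each rational $P_j$ the finite sets $\mathrm{past}(m_{j,r})$ increase with $r$ and have union $W$.

We now construct the second run. The same Byzantine set is corrupted from the start. Each rational $P_j$ follows Backpay and receives the input of $m_{j,r}$ in round $r$. Each $m\in W$ is delivered to $P_j$ in the first round $r$ with $m\in\mathrm{past}(m_{j,r})$. If its author is Byzantine, it is sent in round $r-1$. Nothing else is delivered to rational players.

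By induction on $r$, each rational $P_j$ signs exactly $m_{j,r}$ in round $r$. Indeed, a message due in round $r$ has round at most $r-1$. If its author is rational, it has already been sent. If its author is Byzantine, all rational messages in its past have been sent, so the adversary can form it. As $\mathrm{past}(m_{j,r})$ is closed, it is precisely the set $X$ that $P_j$ computes.

Every message of a rational player lies in $W$, so it reaches every rational player after finitely many rounds. The players in $G$ send the same messages as in the first run, and those messages determine their decisions. ∎

**Lemma 7.6.** *Backpay is robustly SINCE.*

*Proof.* Let $w_K<1-\beta$, so that some rational player outside $K$ is correct. If $K$ follows the protocol, Lemma 7.4(i) and bounded convergence give $E[u_K^r]/r\to(\rho-c)w_K$.

Under any strategy, Lemma 7.4(ii) gives $\limsup_r u_i^r/r\le(\rho-c)w_i$ for each $i\in K$. On $F$, some member has bounded credit or eventually has no stake. For that member the bound improves to $(\rho-d)w_i$.

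Since $u_K^r/r\le S+\rho$, the reverse Fatou lemma shows that the loss is at least
$$(d-c)\,\Pr[F]\,\min_{i\in K}w_i\ \ge\ 0 .$$
If the loss is zero, then $\Pr[F]=0$. When also $w_K<1-2\beta$, Lemma 7.5 shows that the run is almost surely benign. ∎

**Theorem 7.7.** *Let the weights be arbitrary as in Section 3, and let $0\le c<d\le\rho$ with $\sigma_d=\beta\rho/(\rho-\beta d)\le1/3$. Against the adaptive adversaries of Definition 3.1, Backpay is a robustly SINCE, $\sigma_d$-bounded SMR protocol with budget $\rho$. In particular, it achieves robust ByRa SMR.*

*Proof.* By Observation 6.1 and (3), $P_i$ has stake at most $w_i(S+\rho r)$ in every chain decided by a correct player by round $r$. This gives the budget. The other properties are Lemmas 7.1, 7.2, 7.3 and 7.6. ∎

**Remark 7.8.** The impossibility results need both non-oblivious players and partial synchrony. If either is dropped, a change to $\tau$ makes Backpay fair for every $\beta<1/3$ and $c<d\le\rho$. Fairness then replaces Lemma 7.1 in the proofs above.

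- If incentives are required only against adversaries who corrupt nobody, use $\min_ik_i$ in place of $\tau$. Every unslashed player is then paid in proportion to its weight, and Lemma 7.4(i) still holds against those adversaries.
- If $\mathit{GSR}=1$ and $\Delta$ is known, use $\max\{0,\tau-2\Delta\}$. When $\tau(D)>2\Delta$, the set $D$ contains a correct message of round above $\tau(D)$. As in Lemma 7.3, every correct player then has credit at least $\tau(D)-2\Delta$, and so is paid in full.

## 8 Conclusion

Under partial synchrony, when every player is corruptible and incentives must hold against every adversary, fairness is unattainable. For equal stakes it is replaced by an exact bound: the adversary can be held below a share $\sigma\le1/3$ precisely when $\rho>c$ and $\sigma>\beta\rho/(\rho-\beta c)$. The resulting resilience threshold is $\rho/(3\rho+c)$. It is also asymptotically exact for unequal stakes as the largest share tends to zero.

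Several questions remain. We have not determined the exact threshold for each unequal distribution. Backpay is not optimised for communication, and its epochs lengthen over time. Our corruptions are permanent, so the adversary suggested in [1], who chooses a new Byzantine set after every decision, is not covered. Finally, it would be useful to know how the threshold changes with discounting, transferable stake or verification costs.
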